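\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\title[Causal Euler Schemes and Cheeger Sets]{Cheeger Sets Give Causal Euler
Schemes for Control-Affine Inclusions With Error Constants of Optimal
Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A Forward Euler scheme for a nonconvex differential inclusion is called causal
if it follows a solution path without seeing its future. For control-affine
inclusions with bounded Lipschitz data and $M$ controls in the unit ball of
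$\R^m$, we construct a causal scheme of rate one whose error constant is of
order $\sqrt{k\min\{k,\log(eM/k)\}}$, where $k=\min\{m,M\}$. In the worst case,
and for small steps, no causal scheme has a constant of lower order. For $M$
arbitrary smooth vector fields, with fixed bounds on the fields, their first two
derivatives and the time horizon, we lower Sandberg's constant from $O(M)$ to
$O(\sqrt{M\log M})$. The order $\sqrt M$ is necessary in dimension at least
$M-1$. The proofs rest on a geometric result: for a finite set $U$, a convex body
whose $U$-perimeter is less than its volume contains a convex set $Q$ such that
$Q+U$ is convex.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
We study how closely Euler steps can follow a solution of
\begin{equation}\label{eq:DI}
x'(t)\in F\big(x(t)\big),\qquad x(0)=x_0\in\R^d,\qquad 0\le t\le T,
\end{equation}
when that solution is revealed only as time passes. The right-hand side consists
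of $M\ge2$ vector fields, which are bounded and Lipschitz continuous:
\begin{equation}\label{eq:fields}
F(x)=\{f_i(x)\}_{i=1}^M,\qquad \abs{f_i(x)}\le K,\qquad
\abs{f_i(x)-f_i(z)}\le L\abs{x-z}.
\end{equation}
Here $K,L>0$, and $\abs\cdot$ is the Euclidean norm or the corresponding
operator norm. With $\Delta t=T/N$ and $t_n=n\Delta t$, an Euler path is a
sequence with
\begin{equation}\label{eq:FE}
\xi_0=x_0,\qquad \xi_{n+1}\in\xi_n+\Delta t\,F(\xi_n),\quad 0\le n<N.
\end{equation}
A \emph{scheme} assigns an Euler path to each absolutely continuous solution $x$
of \eqref{eq:DI}. It may depend on $F$, $x_0$, $T$ and $N$. It is \emph{causal}
if, for each $n$, the point $\xi_n$ depends only on the restriction of $x$ to
$[0,t_n]$. Its \emph{error} is the supremum, over all solutions, of
$\max_n\abs{x(t_n)-\xi_n}$.

Convergence of paths with rate one goes back to \cite{DF} for convex-valued $F$.
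Without convexity, rate one half was obtained in \cite{Grammel}, and rate one by
Sandberg, first for reachable sets \cite{S1} and then for paths \cite{S2}. For
$M\ge d+1$ smooth fields, Theorem 2.3 of \cite{S2} gives an error constant which
is linear in $M$. Its proof looks $M-1$ steps ahead along the path. For constant
fields, forming a set $U$ with convex hull $\co U$, the key inclusion of
\cite{S2} becomes
\[
(M-1)\co U+\co U\subset(M-1)\co U+U .
\]
Thus the set $(M-1)\co U$ acts as a reservoir, which absorbs the difference
between a convexified step and an admissible one. The size of the reservoir is
what appears in the error constant.

We ask how small such a reservoir can be when only the number of velocities is
prescribed. Call a nonempty compact set $Q$ a \emph{convexifier} of a finite set
$U\subset\R^m$ if
\begin{equation}\label{eq:conv}
Q+\co U\subset Q+U,
\end{equation}
where the sums are Minkowski sums. For convex $Q$, this says that $Q+U$ is
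convex. Let $B$ be the closed Euclidean unit ball, and put
\begin{equation}\label{eq:kappa}
\kappa(m,M)=\sqrt{k\min\{k,\log(eM/k)\}},\qquad k=\min\{m,M\}.
\end{equation}
We show that every $U\subset B\subset\R^m$ with at most $M$ points has a
convexifier of radius $O(\kappa(m,M))$, and that this order is optimal. In
particular, the radius is $O(\sqrt M)$ in every dimension, and exponentially many
velocities are needed to force a radius of order $m$. The same quantity
$\kappa(m,M)$ is the optimal order of the causal error constant for
control-affine inclusions.

The best earlier bounds that we know for general $U$ are linear in $k$. They come
from the convexity of $m\co U+U$, see \cite{Schneider}. Invariant sets for the
greedy rule, known as error diffusion, were constructed for all polytopes in
\cite{Adler}. For a related greedy signing problem, bounds which are exponential
in the dimension are given in \cite{Greedy}. For the standard simplex with $M$
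vertices and the maximum norm, the optimal causal error has order $\log M$
\cite{Copper}. This is also the order attained by sum-up rounding in
mixed-integer control \cite{SBD,KLM}, and it leads to state error constants at
least linear in $M$. If the whole path is known beforehand, the recent Euclidean
Steinitz--Bergstr\"om theorem \cite{OpenAI} and the usual halving argument give
the order $\sqrt k$ for constant fields. We do not use that theorem. Our causal
bound has the same order whenever $M=O(m)$.

We find the convexifier by minimizing an anisotropic perimeter minus a volume.
This is the variational problem behind Cheeger sets and calibrable sets
\cite{ACC,CCMN}. Densities with small variation in prescribed directions also
occur in recent work on vector balancing \cite{GFL}, where all the vectors are
known in advance. The new point here is that the minimizer yields the exact
inclusion \eqref{eq:conv}.

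Section \ref{sec:results} contains the error estimates. The theorems on
convexifiers which they require are proved in Section \ref{sec:conv}. Throughout,
$C$ and $c$ denote positive absolute constants.

\section{The Results}\label{sec:results}
It is convenient to write the right-hand side as
\begin{equation}\label{eq:affine}
F(x)=g(x)+G(x)U,
\end{equation}
where $G(x)$ is a $d\times m$ matrix, $U\subset\R^m$ has at most $M$ points, and
the fields $f_u=g+Gu$, $u\in U$, satisfy the bounds in \eqref{eq:fields}. Every
inclusion of the form \eqref{eq:fields} can be written in this way, with $g=0$,
$G=(f_1,\dots,f_M)$ and $U$ the standard basis of $\R^M$.

We first turn a convexifier into a scheme. The summation by parts in the proof is
standard in mixed-integer control, see \cite{SBD}.

\begin{thm}\label{thm:scheme}
Let $Q$ be a convexifier of $U$ with $0\in Q$. Assume that, for every solution
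$x$ and every $y\in Q$, the function $t\mapsto G(x(t))y$ is bounded by $a$ and has
Lipschitz constant at most $b$. Then there is a causal scheme with error at most
\[
e^{LT}(a+bT+KLT)\,\Delta t .
\]
\end{thm}
\begin{proof}
Order the points of $U$. For almost every $t$, let $u(t)$ be the first one with
$x'(t)=f_{u(t)}(x(t))$. This function is measurable, and its mean
$\bar u_n\in\co U$ over $[t_n,t_{n+1}]$ is determined by $x$ on that interval.
Start with $y_0=0$. Given $y_n\in Q$, let $u_n$ be the first point of $U$ for
which
\[
y_{n+1}:=y_n+\bar u_n-u_n\in Q .
\]
It exists by \eqref{eq:conv}. The scheme
$\xi_{n+1}=\xi_n+\Delta t f_{u_n}(\xi_n)$ is causal.

Write $x_n=x(t_n)$ and $\delta_n=x_n-\xi_n$. Then
\[
\delta_{n+1}-\delta_n=\Delta t\big(f_{u_n}(x_n)-f_{u_n}(\xi_n)\big)
+\Delta t\,G(x_n)(y_{n+1}-y_n)+r_n,
\]
where $\abs{r_n}\le KL\Delta t^2$. Moreover,
\[
\sum_{j<n}G(x_j)(y_{j+1}-y_j)
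=G(x_n)y_n-\sum_{j<n}\big(G(x_{j+1})-G(x_j)\big)y_{j+1},
\]
and the right-hand side has norm at most $a+bT$. Hence
\[
\abs{\delta_n}\le(a+bT+KLT)\Delta t+L\Delta t\sum_{j<n}\abs{\delta_j},
\]
and the discrete Gronwall inequality finishes the proof.
\end{proof}

A translate of a convexifier is again a convexifier. The requirement $0\in Q$
therefore costs at most a factor two in the radius, in any norm.

\begin{thm}\label{thm:upper}
Let $F$ be as in \eqref{eq:affine}, with $U\subset B$. Assume in addition that
\[
\abs{G(x)}\le K,\qquad \abs{G(x)-G(z)}\le L\abs{x-z}
\qquad\text{for all }x,z\in\R^d.
\]
Then, for every $N$, there is a causal scheme with error at most
\[
CK(1+LT)e^{LT}\,\kappa(m,M)\,\Delta t .
\]
\end{thm}
\begin{proof}
By Theorem \ref{thm:radius} there is a convexifier with $0\in Q\subset RB$, where
$R=C\kappa(m,M)$. Apply Theorem \ref{thm:scheme} with $a=KR$ and $b=LKR$, and note
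that $\kappa(m,M)\ge1$.
\end{proof}

The dependence on $m$ and $M$ cannot be improved, even for constant fields.

\begin{thm}\label{thm:lower}
Let $d\ge m\ge1$ and $M\ge2$. There is a set $U\subset B\subset\R^m\subset\R^d$
with at most $M$ points such that, for $F\equiv KU$ and all sufficiently large
$N$, every causal scheme has error at least $cK\kappa(m,M)\Delta t$.
\end{thm}
\begin{proof}
We may take $K=1$. The mean velocity of a solution during a step can then be any
point of $\co U$, regardless of the earlier steps. For $U=\{\pm e_1\}$, mean
velocity zero in the first step forces the error $\Delta t$. Since
$\kappa(m,M)\le k$, this settles the case $k\le10$. Assume that $k>10$.

\emph{Step 1.} We use a standard block construction of polytopes with few
vertices and large inradius. Put
\[
j=\max\big\{1,\min\{k,\lfloor\log_5(M/k)\rfloor\}\big\},\qquad
s=\lceil k/(10j)\rceil,\qquad n=sj .
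\]
Then $k/10\le n\le k$, $n\ge2$, $s5^j\le M$, and
$j\ge c\min\{k,\log(eM/k)\}$. Split $\R^n\subset\R^m$ into $s$ orthogonal blocks of
dimension $j$. In each block take a $\frac12$-net of the unit sphere with at most
$5^j$ points. The convex hull of such a net contains the ball of radius $\frac12$
in its block. The convex hull of all the nets therefore contains the ball of
radius $1/(2\sqrt s)$ in $\R^n$.

Move the points slightly, within the unit ball of $\R^n$, so that no $n+1$ of them
lie in a hyperplane of $\R^n$. We obtain a set $U$ whose convex hull contains the
ball of radius $1/(3\sqrt s)$. By Theorem \ref{thm:area}, no convexifier of $U$ in
$\R^n$ is contained in $RB$, where
\[
R=\frac{n-1}{4e\sqrt s}\ge\frac{\sqrt{nj}}{8e}\ge c\,\kappa(m,M).
\]

\emph{Step 2.} Define subsets of $\R^n$ by
\[
W_0=RB,\qquad W_{i+1}=\{y\in RB\ |\ y+\co U\subset W_i+U\}.
\]
They are compact and decreasing. If all were nonempty, their intersection would
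be a convexifier contained in $RB$. Hence $W_l=\emptyset$ for some $l$.

Let $N\ge l$ and fix a causal scheme. We construct a solution one step at a time,
and write $y_i=(x(t_i)-\xi_i)/\Delta t$. Initially $y_0\notin W_l$. If $i<l$ and
$y_i\in RB\setminus W_{l-i}$, there is a $v\in\co U$ such that
$y_i+v-u\notin W_{l-i-1}$ for all $u\in U$. Continue $x$ with mean velocity $v$.
By causality this does not alter $\xi_0,\dots,\xi_i$, and so
$y_{i+1}\notin W_{l-i-1}$. It follows that $\abs{y_i}>R$ for some $i\le l$.
\end{proof}

We now turn to $M$ smooth fields with no linear structure. Let $\Gamma$ denote a
standard Gaussian vector, and let
$\ell(A)=\E\sup_{p\in A}\ip\Gamma p$ be the Gaussian width of a bounded set $A$.
We need the following combination of the generic chaining bound and the
majorizing measure theorem, see \cite[Chapter 2]{Talagrand}.

\begin{thm}\label{thm:talagrand}
Let $(Z_p)_{p\in A}$ be a real process with continuous paths, indexed by a bounded
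subset of a Euclidean space. Assume that, for some $\beta>0$, all $p\ne p'$ and all
$s>0$,
\[
\mathbb P\big(\abs{Z_p-Z_{p'}}\ge s\beta\abs{p-p'}\big)\le2e^{-s^2/2}.
\]
Then $\E\sup_{p,p'}\abs{Z_p-Z_{p'}}\le C\beta\,\ell(A)$.
\end{thm}

The smoothness assumption in the next theorem is equivalent to that of \cite{S2}.

\begin{thm}\label{thm:smooth}
Assume \eqref{eq:fields}, and that the fields are differentiable with
\[
\abs{f_i'(x)-f_i'(z)}\le2S\abs{x-z}\qquad\text{for all $i$, $x$ and $z$}.
\]
Then, for every $d$ and $N$, there is a causal scheme with error at most
\begin{equation}\label{eq:smooth}
CKe^{LT}\Big(\sqrt M+\min\big\{MLT,\
e^{2LT}(LT+SKT^2)\sqrt{M\log M}\big\}\Big)\Delta t .
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1.} Let $\mathcal X_t$ be the set of points visited by solutions during
$[0,t]$. We bound its Gaussian width. Put
$H_i(t)=\sup_{x\in\mathcal X_t}\ip\Gamma{f_i(x)}$. Since $f_i$ has Lipschitz
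constant $L$, the Sudakov--Fernique inequality gives
$\E H_i(t)\le L\ell(\mathcal X_t)$. As a function of $\Gamma$, $H_i(t)$ has Lipschitz
constant $K$. Gaussian concentration therefore gives
\[
\E\max\{0,H_1(t),\dots,H_M(t)\}\le L\ell(\mathcal X_t)+K\sqrt{2\log(M+1)} .
\]
Integration along solutions shows that
\[
\sup_{x\in\mathcal X_t}\ip\Gamma{x-x_0}
\le\int_0^t\max\{0,H_1(s),\dots,H_M(s)\}\,ds .
\]
Taking expectations and using Gronwall's inequality, we find
\begin{equation}\label{eq:width}
\ell(\mathcal X_T)\le KTe^{LT}\sqrt{2\log(M+1)} .
\end{equation}

\emph{Step 2.} Put $g_{ij}=f_i'f_j$. These fields are bounded by $LK$ and have
Lipschitz constant $L_1=2SK+L^2$. For $y\in\R^M$ let
\[
\Theta(y)=\max_j\sup_{x\in\mathcal X_T}\Big|\sum_iy_ig_{ij}(x)\Big| .
\]
Let $X\in\R^M$ have independent coordinates with density $\frac12e^{-\abs t}$.
Clearly $\E\Theta(X)\le MLK$.

For a second bound, identify $(j,x)$ with the point $p=(2LKe_j,L_1x)$ of
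$\R^M\times\R^d$. Let $A$ be the set of these points for $x\in\mathcal X_T$, and write
$g_i(p)=g_{ij}(x)$. Then $\abs{g_i(p)-g_i(p')}\le\abs{p-p'}$ for all $i$. Condition on
the absolute values of the coordinates of $X$, so that only their signs are
random. For independent random signs $\varepsilon_i$ and vectors $v_i$ one has
\cite{Pinelis}
\[
\mathbb P\Big(\Big|\sum_i\varepsilon_iv_i\Big|\ge s\Big)
\le2\exp\Big(-\frac{s^2}{2\sum_i\abs{v_i}^2}\Big).
\]
Hence $Z_p=\abs{\sum_iX_ig_i(p)}$ satisfies the hypothesis of Theorem
\ref{thm:talagrand} with $\beta=\abs X$. Also, the conditional mean of each $Z_p$ is
at most $LK\abs X$. We have $\E\abs X\le\sqrt{2M}$ and
$\ell(A)\le2LK\sqrt{2\log M}+L_1\ell(\mathcal X_T)$. With \eqref{eq:width} this gives
\begin{equation}\label{eq:Theta}
\frac TK\,\E\Theta(X)\le
\min\big\{MLT,\ Ce^{2LT}(LT+SKT^2)\sqrt{M\log M}\big\}.
\end{equation}

\emph{Step 3.} Take $g=0$, $G=(f_1,\dots,f_M)$ and $U=\{e_1,\dots,e_M\}$ in
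\eqref{eq:affine}. Define a norm on $\R^M$ by
\[
\norm y=\abs y+\frac1K\abs{G(x_0)y}+\frac TK\Theta(y).
\]
Then $\norm{e_i}\le2+LT$. The first two terms of $\norm X$ each have mean at most
$\sqrt{2M}$. The density $\rho$ of $X$ satisfies $\abs{\partial_i\rho}\le\rho$ almost
everywhere, for each $i$. Theorem \ref{thm:density} and a translation give a
convexifier $Q\ni0$ on which
\[
\norm y\le R:=C\Big(\sqrt M+LT+\frac TK\,\E\Theta(X)\Big).
\]
Along a solution, the derivative of $G(x(t))y$ is almost everywhere equal to
$\sum_iy_ig_{ij}(x(t))$ for some $j$. Theorem \ref{thm:scheme} thus applies with
$a=KR$ and $b=KR/T$. Together with \eqref{eq:Theta} it yields \eqref{eq:smooth}.
\end{proof}

For fixed $K$, $L$, $S$ and $T$, the constant in \eqref{eq:smooth} is
$O(\sqrt{M\log M})$. For $d\ge M-1$, Theorem \ref{thm:lower} gives the lower bound
$cK\sqrt M$. We have not closed the gap of $\sqrt{\log M}$. Note also that $S$
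enters our first-order term, while in \cite{S2} it only multiplies $\Delta t^2$. We
do not know whether a constant of lower order than $M$ is possible for general
fields without a bound on $S$.

\section{The size of convexifiers}\label{sec:conv}
In this section $U\subset\R^m$ is finite and nonempty. For a compact set $A$ and a
vector $\theta$ we write
\[
h_A(\theta)=\max_{p\in A}\ip\theta p,\qquad
A^\theta=\{p\in A\ |\ \ip\theta p=h_A(\theta)\}.
\]
In particular $A^0=A$. All our upper bounds come from the following theorem.

\begin{thm}\label{thm:cheeger}
Let $\phi_0\ge0$ be a Lipschitz function on $\R^m$ with compact support, such that
\begin{equation}\label{eq:cheeger}
\int h_U(-\nabla\phi_0)\,dx<\int\phi_0\,dx .
\end{equation}
Then the convex hull of the support of $\phi_0$ contains a convex convexifier of
$U$.
\end{thm}

When $\phi_0$ approaches the indicator function of a convex body from inside, the
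two sides of \eqref{eq:cheeger} tend to the volume of the body (on the right) and
to its \emph{$U$-perimeter} (on the left). The latter is the integral of
$h_U(\nu)$ over the boundary, where $\nu$ is the outer unit normal. So the theorem
applies to every convex body whose $U$-perimeter is less than its volume.

\begin{proof}
\emph{Step 1.} We claim that a nonempty compact convex set $Q$ is a convexifier if
\begin{equation}\label{eq:faces}
Q^\theta\text{ contains a translate of }-U^\theta\quad\text{for every }\theta\in\R^m.
\end{equation}
First, each pair $(Q^\theta,U^\theta)$ inherits this property. To see this, fix
$\theta'$. For small $\varepsilon>0$ we have
$U^{\theta+\varepsilon\theta'}=(U^\theta)^{\theta'}$, because $U$ is finite. If
$q_\varepsilon\in Q^{\theta+\varepsilon\theta'}$ and $q\in Q^\theta$, then
$\ip{\theta'}{q_\varepsilon}\ge\ip{\theta'}q$. Thus all limit points of
$q_\varepsilon$, as $\varepsilon\to0$, lie in $(Q^\theta)^{\theta'}$. A limit of the
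translates given by \eqref{eq:faces} for $\theta+\varepsilon\theta'$ is a translate of
$-(U^\theta)^{\theta'}$ in $(Q^\theta)^{\theta'}$.

We now use induction on the dimension of $Q+\co U$. Dimension zero is trivial. By
\eqref{eq:faces} with $\theta=0$, there is a point $x_*$ which belongs to $Q+u$ for
every $u\in U$. Any $x\in Q+\co U$ lies on a segment from $x_*$ to a point $x'$ of the
relative boundary of $Q+\co U$. The point $x'$ belongs to a face
$Q^\theta+\co U^\theta$ of lower dimension. By induction, $x'\in Q+u$ for some $u\in U$.
The convex set $Q+u$ contains both ends of the segment, and so it contains $x$.

\emph{Step 2.} Let $A$ be a nonempty compact convex set which contains no
translate of $-\{u_1,\dots,u_r\}$. We construct a $C^1$ vector field
\begin{equation}\label{eq:field}
z:\R^m\to\co\{u_1,\dots,u_r\}\qquad\text{with }\dv z>1\text{ on }A .
\end{equation}
The sets $A+u_i$ have no common point. Their Cartesian product is therefore
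strictly separated from the diagonal of $(\R^m)^r$. This gives vectors $\nu_i$
with
\[
\sum_i\nu_i=0,\qquad \sum_i\big(h_A(\nu_i)+\ip{\nu_i}{u_i}\big)<0 .
\]
Choose numbers $b_i>h_A(\nu_i)$ whose sum $b$ is still less than
$-\sum_i\ip{\nu_i}{u_i}$. The affine functions $b_i-\ip{\nu_i}x$ are positive near
$A$, and their sum is $b$. Hence $b>0$, and near $A$ the field
\[
\tilde z(x)=\frac1b\sum_i\big(b_i-\ip{\nu_i}x\big)u_i
\]
takes its values in $\co\{u_1,\dots,u_r\}$. Its divergence is
$-b^{-1}\sum_i\ip{\nu_i}{u_i}>1$. We obtain \eqref{eq:field} by taking
$z=\zeta\tilde z+(1-\zeta)u_1$. Here $0\le\zeta\le1$ is a smooth cutoff, equal to one
near $A$ and supported where all the affine functions are positive.

\emph{Step 3.} For measurable $\phi$ with $0\le\phi\le\phi_0$, define
\[
V(\phi)=\sup\Big\{\int\phi\dv z\,dx\ \Big|\ z\in C^1(\R^m;\co U)\Big\},
\qquad J(\phi)=V(\phi)-\int\phi\,dx .
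\]
These functions $\phi$ form a weakly compact subset of $L^2$. The functional $J$ is
a supremum of continuous linear functionals on that set, so it has a minimizer
$\phi$. Integration by parts gives $V(\phi_0)\le\int h_U(-\nabla\phi_0)\,dx$.
Therefore $J(\phi)\le J(\phi_0)<0$, and $\phi\ne0$. Let $Q$ be the convex hull of the
essential support of $\phi$. It is nonempty and compact, and it lies in the convex
hull of the support of $\phi_0$.

\emph{Step 4.} We show that $Q$ satisfies \eqref{eq:faces}. Suppose that this fails
for some $\theta$. Step 2 gives a field $z\in C^1(\R^m;\co U^\theta)$ with $\dv z>1$
on $Q^\theta$. By compactness there is a $\delta>0$ such that $\dv z>1$ at all points
$x\in Q$ with $\ip\theta x>h_Q(\theta)-\delta$.

Take a nondecreasing $C^1$ function $\psi:\R\to[0,1]$ which is positive exactly on
$(h_Q(\theta)-\delta,\infty)$, and put $\chi(x)=\psi(\ip\theta x)$. By the definition
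of $Q$ we have $\int\chi\phi\,dx>0$. For any $z_0\in C^1(\R^m;\co U)$, the field
$(1-\chi)z_0+\chi z$ also takes its values in $\co U$. Its divergence is
\[
(1-\chi)\dv z_0+\chi\dv z+\psi'(\ip\theta x)\ip\theta{z-z_0}.
\]
The last term is nonnegative, since $\ip\theta z=h_U(\theta)\ge\ip\theta{z_0}$. Multiply
by $\phi$, integrate, and take the supremum over $z_0$. This gives
\[
V(\phi)\ge V\big((1-\chi)\phi\big)+\int\chi\phi\dv z\,dx .
\]
Consequently
\[
J(\phi)\ge J\big((1-\chi)\phi\big)+\int\chi\phi\,(\dv z-1)\,dx
>J\big((1-\chi)\phi\big),
\]
which contradicts the minimality of $\phi$. Thus \eqref{eq:faces} holds, and Step 1
completes the proof.
\end{proof}

The next theorem gives two ways of finding $\phi_0$.

\begin{thm}\label{thm:density}
\begin{enumerate}
\item Let $w(U)$ be the mean of $h_U$ over the unit sphere. For every $R>m\,w(U)$,
the ball $RB$ contains a convex convexifier of $U$.
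\item Let $\norm\cdot$ be a norm on $\R^m$, and let $D>0$ be such that
$\norm u\le D$ on $U$. Let $X$ be a random vector with $\E\norm X<\infty$ and with a
Lipschitz density $\rho$. Assume that, for some $\lambda>0$,
\[
\abs{\ip u{\nabla\rho}}\le\lambda\rho\quad\text{almost everywhere, for all }u\in U.
\]
Then $U$ has a convex convexifier on which $\norm y\le3D+4\lambda\E\norm X$.
\end{enumerate}
\end{thm}
\begin{proof}
For (1), take $\phi_0(x)=\min\{1,(R-\abs x)_+/\varepsilon\}$. As $\varepsilon\to0$, the
left side of \eqref{eq:cheeger} tends to $w(U)mR^{m-1}\vol B$, and the right side
tends to $R^m\vol B$.

For (2), let $\tilde\rho$ be the density of $2\lambda X$, so that
$h_U(-\nabla\tilde\rho)\le\tilde\rho/2$. Put $R=3D+4\lambda\E\norm X$ and
$\phi_0(x)=\tilde\rho(x)(1-\norm x/R)_+$. Since $h_U$ is sublinear,
\[
\int h_U(-\nabla\phi_0)\,dx\le\frac12+\frac DR
<1-\frac{2\lambda\E\norm X}R\le\int\phi_0\,dx .
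\]
In both cases Theorem \ref{thm:cheeger} applies.
\end{proof}

For $U\subset B$, part (1) already gives a radius of order $\sqrt{m\log M}$. To
replace $\log M$ by $\log(eM/m)$, we add to a Gaussian vector a few random
multiples of the points of $U$.

\begin{thm}\label{thm:radius}
Every $U\subset B\subset\R^m$ with at most $M$ points has a convex convexifier
contained in $C\kappa(m,M)B$.
\end{thm}
\begin{proof}
The set $U$ lies in a subspace of dimension $k=\min\{m,M\}$, so we may assume that
$m=k\le M$. Since $w(U)\le1$, Theorem \ref{thm:density}(1) gives the radius $2k$. It
remains to obtain the radius $C\sigma\sqrt k$, where $\sigma^2=\log(eM/k)\ge1$.

\emph{Step 1.} Put $p=k/M$. Let $\gamma$ be the centered Gaussian density on $\R$ with
variance $\sigma^2$, and let $\mu(t)=\frac12e^{-\abs t}$. We claim that
\begin{equation}\label{eq:score}
q=(1-p)\gamma+p\,\gamma*\mu\qquad\text{satisfies}\qquad\abs{q'}\le6q .
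\end{equation}
We have $\abs{(\gamma*\mu)'}\le\gamma*\mu$ everywhere, and $\abs{\gamma'}\le6\gamma$ for
$\abs t\le6\sigma^2$. This proves the claim for such $t$. Jensen's inequality gives
$\gamma*\mu(t)\ge\fr12e^{-\abs t-\sigma}$. Hence, for $\abs t>6\sigma^2$,
\[
\abs{\gamma'(t)}\le\tfrac12\abs te^{-3\abs t}
\le\tfrac12e^{-\abs t-6\sigma^2}
\le e^{\sigma-6\sigma^2}\gamma*\mu(t)\le p\,\gamma*\mu(t).
\]
In this range we therefore have $\abs{q'}\le2p\,\gamma*\mu\le2q$.

\emph{Step 2.} Let
\[
X=2\sigma\Gamma+\sum_{u\in U}Y_uu .
\]
Here $\Gamma$ is a standard Gaussian vector in $\R^k$, each $Y_u$ has the law
$(1-p)\delta_0+p\mu(t)\,dt$, and all these variables are independent. Then
\[
\E\abs X^2\le4k\sigma^2+2pM\le6k\sigma^2 .
\]
Fix $u\in U$. The matrix $4I-uu^{\mathsf T}$ is positive definite. We can thus split
off from $2\sigma\Gamma$ an independent term $\sigma\Gamma_1u$, with $\Gamma_1$ a standard
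Gaussian variable. It follows that $X$ has the law of $Yu+X_1$, where $Y$ has
density $q$, and $X_1$ is independent of $Y$ and has a smooth density $\rho_1$ with
bounded derivatives. The density $\rho$ of $X$ is Lipschitz, and
\[
\rho(x)=\int q(t)\rho_1(x-tu)\,dt,\qquad
\ip u{\nabla\rho(x)}=\int q'(t)\rho_1(x-tu)\,dt .
\]
By \eqref{eq:score}, $\abs{\ip u{\nabla\rho}}\le6\rho$. Now use Theorem
\ref{thm:density}(2) with the Euclidean norm, $D=1$ and $\lambda=6$.
\end{proof}

The lower bound used in Theorem \ref{thm:lower} is a comparison of surface areas.
It does not require the convexifier to be convex.

\begin{thm}\label{thm:area}
Let $m\ge2$ and $r>0$. Assume that $rB\subset\co U$, and that no $m+1$ points of $U$
lie in a hyperplane. If $Q\subset RB$ is a convexifier of $U$, then
$R\ge(m-1)r/e$.
\end{thm}
\begin{proof}
Let $\theta$ be the outer normal of a facet of $\co U$. Then $U^\theta$ consists of $m$
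affinely independent points. Pick $u_0\in U^\theta$, put $\Sigma=\co U^\theta-u_0$, and
let $\Lambda\subset\theta^\perp$ be the lattice generated by $U^\theta-u_0$.

Comparing inner products with $\theta$ in \eqref{eq:conv}, we see that
$Q^\theta+\co U^\theta\subset Q^\theta+U^\theta$. Hence
$Q^\theta+\Lambda+\Sigma\subset Q^\theta+\Lambda$, and by iteration
\[
Q^\theta+\Lambda+(m-1)\Sigma\subset Q^\theta+\Lambda .
\]
The simplex $(m-1)\Sigma$ contains a fundamental parallelepiped of $\Lambda$. So
$Q^\theta+\Lambda$ is a whole hyperplane. The area of $Q^\theta$ is therefore at least
the covolume of $\Lambda$, which is $(m-1)!$ times the area of the facet.

This holds for all facets of $\co U$. Thus $\co Q$ has interior points, and its
surface area is at least $(m-1)!$ times that of $\co U$. The surface area of convex
bodies is monotone under inclusion, so $R^{m-1}\ge(m-1)!\,r^{m-1}$. Finally,
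$(m-1)!\ge((m-1)/e)^{m-1}$.
\end{proof}

We end with a converse of Theorem \ref{thm:cheeger}. It shows that for each
individual set $U$ of full dimension, condition \eqref{eq:cheeger} detects every
convexifier, up to the addition of $2\co U$ and a dilation by about $\log M$.

\begin{thm}\label{thm:converse}
Assume that $U$ has $M$ points and that $P=\co U$ has interior points. Let $Q$ be a
convexifier of $U$, and let $\lambda>\log M$. Then $\lambda(Q+2P)$ contains the support
of a Lipschitz function $\phi_0\ge0$ which satisfies \eqref{eq:cheeger}.
\end{thm}
\begin{proof}
Neither \eqref{eq:conv} nor \eqref{eq:cheeger} changes when $U$ is translated, so
we may assume that $0$ is an interior point of $P$. The set $Q_1=Q+P$ is a
convexifier with positive volume. Since $Q_1+P$ is covered by $M$ translates of
$Q_1$, we have $\vol(Q_1+P)\le M\vol Q_1$.

The function $\tau(x)=\min\{t\ge0\ |\ x\in Q_1+tP\}$ is Lipschitz. It satisfies
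$\tau(x+su)\le\tau(x)+s$ for $u\in U$ and $s\ge0$, so $h_U(\nabla\tau)\le1$ almost
everywhere. Put
\[
\phi=(e^{-\lambda\tau}-e^{-\lambda})_+,\qquad
I=\int_{\{0<\tau<1\}}e^{-\lambda\tau}\,dx .
\]
Then $\int h_U(-\nabla\phi)\,dx\le\lambda I$, while
\[
\int\phi\,dx\ge I+\vol Q_1-e^{-\lambda}\vol(Q_1+P)>I .
\]
The function $\phi_0(x)=\phi(x/\lambda)$ has the required properties.
\end{proof}

\end{document}
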